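# Conditional lower bounds on the cost of a decomposition in rank-(L,L,1) terms under the simultaneous diagonalization condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nion and De Lathauwer showed that, under a linear independence condition, the decomposition of a third-order tensor in $R$ terms of rank $(L,L,1)$ is unique and can be computed by Simultaneous Diagonalization (SD). Their algorithm finds the kernel of a matrix with $N=\binom{R+L}{L+1}$ columns. We show that, under the randomized Strong Exponential Time Hypothesis, no algorithm that works on all tensors satisfying their assumptions runs in time $O(N^{1-\varepsilon})$. This worst-case bound holds for every fixed $L\ge 2$ as $R$ grows, already for square slices of order $O(L\sqrt R)$ and perfectly conditioned blocks. It also holds for every fixed $R\ge4$ as $L$ grows, in the format $(L+1)\times(L+R)\times R$, which lies on their dimension bound. In the latter format, when the tensor and its third factor matrix have polynomially bounded integer entries, we give an algorithm whose exponent is within 3 of the lower bound. When $L$ and $R$ both vary, there is no polynomial-time algorithm unless NP = RP.

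**Key words.** Third-order tensor, block component decomposition, simultaneous matrix diagonalization, rank-$L$ detection, fine-grained complexity.

**AMS subject classifications.** 15A69, 68Q17, 13P15

## 1 Introduction

Tensor decompositions are used in signal separation because they are often unique. A uniqueness condition is most useful when it comes with an algorithm. For the PARAFAC decomposition, the condition of [5] leads to a polynomial-time algorithm based on Simultaneous Diagonalization (SD). Sivan [21] has recently obtained a polynomial-time algorithm under Kruskal's condition.

The Block Component Decomposition in rank-$(L,L,1)$ terms, or BCD-(L,L,1), replaces the rank-1 matrices of PARAFAC by rank-$L$ matrices [6]. Nion and De Lathauwer [17] extended the SD technique to this model. Their main assumption is that a set $\Omega_L$, built from the minors of order $L+1$, is linearly independent. For an $I\times J\times K$ tensor with $R\le K$ terms, this requires
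$$C_I^{L+1}C_J^{L+1}\ \ge\ N-R,\qquad N\stackrel{def}{=}C_{R+L}^{L+1}. \tag{1}$$
The decomposition is then obtained from the kernel of a matrix $\tilde{\mathbf P}$ with $C_I^{L+1}C_J^{L+1}$ rows and $N$ columns. The number $N$ grows like $R^{L+1}$ for fixed $L$, and like $L^{R-1}$ for fixed $R$.

Later work has concentrated on the admissible number of terms. Generic uniqueness holds for $R\le\min(K,(I-L)(J-L))$ [8]. Johnston, Lovitz and Vijayaraghavan [14] found an error in the genericity argument of [5], on which that of [17] is modelled. They proved, for fixed $L$, that the method succeeds generically up to a constant fraction of $IJ$. Their constant for $L=1$ was improved in [4].

We ask instead whether the cost $N$ can be avoided by another algorithm working under the same assumptions. The closest hardness results are the NP-hardness of tensor rank [11, 12, 20] and of finding a low-rank matrix in a linear or affine space [2, 3]. They do not answer the question, because their instances are not promised to have a unique decomposition that SD can compute. Under that promise the problem is polynomial for each fixed $L$, and the issue is the exponent. We know of no earlier lower bound on it.

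Assuming the randomized Strong Exponential Time Hypothesis (SETH), we obtain two results.

i) For each fixed $L\ge2$ and $\varepsilon>0$, no algorithm decomposes all tensors satisfying the assumptions of [17] in time $O(R^{L+1-\varepsilon})$. The hard tensors have $K=R$ and $I=J=O(L\sqrt R)$. Thus $R$ is within a constant factor, depending on $L$, of the largest value allowed by (1).

ii) For each fixed $R\ge4$ and $\varepsilon>0$, no such algorithm runs in time $O(L^{R-1-\varepsilon})$. The hard tensors have size $(L+1)\times(L+R)\times R$, and $R$ is exactly the largest value allowed by (1). In this format, time $L^{R+2+o(1)}$ suffices when the tensor and its third factor matrix have polynomially bounded integer entries.

In both cases the exponent of the lower bound is exactly that of $N$. For $L=1$ and for $R=3$, a tensor of the corresponding format already has on the order of $N$ entries. The bounds concern the worst case, and the hard tensors are not generic. We do not use the genericity claim of [17].

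Section 2 recalls the model and fixes the computational problem. Section 3 turns satisfiability into a problem about intersections of subspaces. Sections 4 and 5 treat fixed $L$ and fixed $R$, respectively, and Section 6 concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $C_n^k=\binom nk$. Unit vectors are denoted by $\mathbf e_i$, the outer product by $\circ$, and the Kronecker product by $\otimes$. A *form* is a homogeneous polynomial, and a *$j$-minor* is the determinant of a $j\times j$ submatrix. Vector spaces are complex.

## 2 Decomposition in rank-(L,L,1) terms

### 2.1 Algebraic model

A BCD-(L,L,1) of $\mathcal T\in\mathbb C^{I\times J\times K}$ is an expression
$$\mathcal T=\sum_{r=1}^R\mathbf X_r\circ\mathbf c_r,\qquad \operatorname{rank}\mathbf X_r=L. \tag{2}$$
We put $\mathbf C=[\mathbf c_1,\dots,\mathbf c_R]$ and assume $R\ge2$. The rank-$L$ detecting map $\Phi_L$ of [17] is the symmetric $(L+1)$-linear map for which $\Phi_L(\mathbf X,\dots,\mathbf X)/(L+1)!$ is the array of $(L+1)$-minors of $\mathbf X$. The family $\Omega_L$ consists of the $N-R$ tensors $\Phi_L(\mathbf X_{r_1},\dots,\mathbf X_{r_{L+1}})$ with $r_1\le\dots\le r_{L+1}$ not all equal.

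**Definition 2.1. (Admissible tensor)** *A tensor is admissible if it has a decomposition (2) in which $\mathbf C$ has full column rank, the matrices $\mathbf X_r$ are linearly independent, and $\Omega_L$ is linearly independent.*

These are Assumptions 1(a), 1(b) and 2 of [17].

### 2.2 Reformulation in terms of minors

**Lemma 2.2.** *Let $\mathbf X_1,\dots,\mathbf X_R$ have rank at most $L$, and put $\mathbf X(\mathbf x)=\sum_r x_r\mathbf X_r$. The following are equivalent:*

*(a) $\Omega_L$ is linearly independent;*

*(b) the $(L+1)$-minors of $\mathbf X(\mathbf x)$ span a space of codimension at most $R$ in the forms of degree $L+1$;*

*(c) their span contains every monomial of degree $L+1$ other than the powers $x_r^{L+1}$.*

*If these hold, the $\mathbf X_r$ are linearly independent and of rank exactly $L$, and their multiples are the only matrices of rank at most $L$ in their span.*

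**Proof of Lemma 2.2.** Expand the array of minors in monomials. The coefficient of $x_r^{L+1}$ is zero. The other $N-R$ coefficients are nonzero multiples of the elements of $\Omega_L$. Equality of row rank and column rank gives the equivalences.

By (c), $\operatorname{rank}\mathbf X(\mathbf x)\le L$ implies $x_r^Lx_{r'}=0$ for all $r\ne r'$. Hence $\mathbf x$ has at most one nonzero entry. If $\mathbf X_r$ had rank less than $L$, the coefficient of $x_r^Lx_{r'}$ would vanish, contrary to (a). The remaining assertions follow. ■

The frontal slices of an admissible tensor span the same space as the $\mathbf X_r$. The matrices of any $R$-term decomposition form a basis of that space. Lemma 2.2 therefore recovers the uniqueness of (2) up to scaling and permutation.

### 2.3 Computational problem

An algorithm *decomposes* a class of admissible integer tensors if, given $L$, $R$ and a tensor of the class, it returns $\mathbf C$ with probability at least $2/3$. The order and scaling of the columns are free. In all our classes $\mathbf C$ can be taken rational. Time is counted in bit operations.

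Randomized SETH [13] implies the following statement, which is all that we use.

**Hypothesis 2.3.** *There is no $\delta>0$ such that satisfiability of CNF formulas with $\nu$ variables and length $s$ can be decided in randomized time $2^{(1-\delta)\nu}s^{O(1)}$.*

Our reductions accept arbitrary branching programs in place of CNF formulas. The lower bounds thus also hold under the weaker hypothesis for branching programs, in the spirit of [1].

## 3 Reformulation of satisfiability

**Definition 3.1. (Selection problem)** *A selection problem consists of $k$ lists of $n$ subspaces $F_{t,i}=\ker\mathbf G_{t,i}\subset\mathbb C^d$, $t\in[k]$, $i\in[n]$. Each $\mathbf G_{t,i}$ has at most $2d$ rows and entries in $\{0,\pm1\}$. For $\iota\in[n]^k$, put $F(\iota)=\bigcap_tF_{t,\iota_t}$.*

*The problem is isolated if $F(\iota)\ne0$ for exactly one $\iota=\iota^*$, and $F(\iota^*)$ is spanned by a vector $\boldsymbol\varphi\in\{0,1\}^d$ with $\varphi_1=1$.*

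A branching program is a directed acyclic graph with a start node, an accepting sink and a rejecting sink. Each non-sink node reads a Boolean variable and has two outgoing edges, labelled 0 and 1. A CNF formula gives a branching program of linear size.

The next lemma combines three standard ideas: splitting the variables into $k$ groups [18], encoding paths by linear algebra [15], and isolating a solution [22].

**Lemma 3.2.** *Consider a branching program with $\nu$ variables and $s\ge\nu$ nodes. Let $k$ divide $\nu$, and put $n=2^{\nu/k}$. In randomized time $n\,s^{O(1)}$ one can build a selection problem with $k$ lists of length $n$ and $d=s^{O(1)}$. If the program is satisfiable then, with probability $\Omega(1/\nu)$, this problem is isolated and $\iota^*$ encodes a satisfying assignment.*

**Proof of Lemma 3.2.** Choose $j\in\{0,\dots,\nu+1\}$ at random, and let the program also test $j$ random affine equations modulo 2. This adds $O(\nu^2)$ nodes. By [22], a satisfiable program is left with exactly one satisfying assignment with probability $\Omega(1/\nu)$.

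Split the variables into $k$ equal groups, and number the assignments of each group by $[n]$. Add an edge that enters the start node. Index the coordinates of $\mathbb C^d$ by the edges, with the new edge first. Define $F_{t,i}$ by three kinds of equations:

- at each non-sink node, the sum over incoming edges equals the sum over outgoing edges;
- the edges entering the rejecting sink carry 0;
- an edge carries 0 if it leaves a node reading a variable of group $t$ and its label disagrees with assignment $i$.

In $F(\iota)$, each non-sink node has at most one outgoing edge that may carry a nonzero value. Proceeding in topological order, every vector of $F(\iota)$ is its first coordinate times the indicator vector of the computation path of $\iota$. Thus $F(\iota)$ is spanned by this indicator vector if $\iota$ is accepted, and is zero otherwise. ■

We will use the lemma as follows. After adding unused variables so that $k$ divides $\nu$, we convert the selection problem into a tensor. We run the decomposition algorithm with a time limit, read an assignment from its output, and test that assignment. Repeating this $O(\nu)$ times decides satisfiability with one-sided error. It is therefore enough to analyze the tensor for isolated problems, and we assume isolation from now on.

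## 4 Lower bound for a fixed value of L

Fix $L\ge2$ and an even integer $q\ge2$, and take
$$k=q(L+1)-1. \tag{3}$$

### 4.1 Preliminary lemmas

We first express the selection problem by linear and quadratic equations. Let $D=(kn+1)d$. Let $\mathbf x\in\mathbb C^D$ consist of blocks $\mathbf x_0$ and $\mathbf x_{t,i}$ in $\mathbb C^d$, with $\mathbf x_0$ first. We collect the equations
$$\mathbf G_{t,i}\mathbf x_{t,i}=\mathbf 0\quad\text{for all }t,i,\qquad\quad \sum_{i}\mathbf x_{t,i}=\mathbf x_0\quad\text{for all }t \tag{4}$$
as $\mathbf H\mathbf x=\mathbf 0$. The matrix $\mathbf H$ has at most $3D$ rows.

Two coordinates *conflict* if they belong to blocks $\mathbf x_{t,i}$ and $\mathbf x_{t,i'}$ with $i\ne i'$. Let $\mathcal A$ be the quotient of $\mathbb C[\mathbf x]$ by the entries of $\mathbf H\mathbf x$ and the products of conflicting coordinates. Its part of degree $e$ is denoted by $\mathcal A_e$.

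All these equations vanish at the vector $\mathbf x^*$ whose blocks $\mathbf x_0$ and $\mathbf x_{t,\iota^*_t}$ equal $\boldsymbol\varphi$ and whose other blocks are zero.

**Lemma 4.1.** $\dim\mathcal A_{k+1}\le1$.

**Proof of Lemma 4.1.** Call a monomial *transversal* if it is the product of one coordinate of $\mathbf x_{t,\iota_t}$ for each $t$ in some set $T\subset[k]$. For such a monomial $\mu$, the conflicts and (4) give the following identities in $\mathcal A$:
$$\mu\,\mathbf x_{t,i}=\mathbf 0\ \ (i\ne\iota_t),\qquad \mu\,\mathbf x_{t,\iota_t}=\mu\,\mathbf x_0,\qquad t\in T. \tag{5}$$
If $t'\notin T$, we may also substitute $\mathbf x_0=\sum_i\mathbf x_{t',i}$. Hence, for $T\ne[k]$, the product of $\mu$ with any coordinate is a combination of transversal monomials. By induction on the degree, $\mathcal A_k$ is spanned by the transversal monomials with $T=[k]$.

Let $\mu$ be one of these, with index vector $\iota$. By (4) and (5), the vector $\mu\,\mathbf x_0$ is annihilated by every $\mathbf G_{t,\iota_t}$. It is therefore zero if $\iota\ne\iota^*$. If $\iota=\iota^*$, it equals $\mu z\,\boldsymbol\varphi$, where $z$ is the first coordinate of $\mathbf x_0$. So $\mathcal A_{k+1}$ is spanned by the products $\mu z$ with $\iota=\iota^*$.

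Let $z_t$ be the first coordinate of $\mathbf x_{t,\iota^*_t}$. Write $\mu=\mu'y$, where $y$ is the $j$th coordinate of that block. Applying the preceding identities to $\mu$ and to $\mu'z_t$ gives
$$\mu z=\mu z_t=(\mu'z_t)\,y=\varphi_j\,(\mu'z_t)\,z .$$
After doing this for each $t$, we find that $\mu z$ is a multiple of $z_1\cdots z_kz$. ■

The next step divides the degree $k+1$ by $q$. For a space $\mathcal U$ of matrices, let $h(\mathcal U,e)$ be the dimension of the forms of degree $e$ on $\mathcal U$, modulo the ideal generated by the 2-minors.

Put $m=D^{q/2}$. We identify an $m\times m$ matrix $\mathbf Y$ with an array having $q$ indices in $[D]$. The first $q/2$ indices give the row and the others give the column. Define
$$\Psi(\mathbf Y)=\operatorname{blockdiag}\big(\mathbf Y,\ \mathbf Y-\mathbf Y^{\sigma},\ \mathbf Y-\mathbf Y^{\tau},\ \mathbf Y^{\mathrm c},\ (\mathbf H\otimes\mathbf I)\mathbf Y\big).$$
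Here $\sigma$ exchanges the first two indices and $\tau$ shifts all $q$ indices cyclically. The matrix $\mathbf Y^{\mathrm c}$ retains the entries whose first two indices conflict and is zero elsewhere. In the last block, $\mathbf H$ acts on the first index.

Let $\mathcal V$ be the image of the injective linear map $\Psi$. The matrix $\mathbf Y^*=\mathbf x^*\circ\dots\circ\mathbf x^*$ has entries in $\{0,1\}$, and its $(1,1)$ entry is 1. The last four blocks of $\Psi(\mathbf Y^*)$ vanish, so $\Psi(\mathbf Y^*)$ has rank 1.

**Lemma 4.2.** $h(\mathcal V,L+1)\le1$.

**Proof of Lemma 4.2.** Consider a linear functional on the forms of degree $L+1$ in $\mathbf Y$ that vanishes on the ideal. Its values on the monomials form an array $\mathcal Z$ with $L+1$ groups of $q$ indices. By (3), there are $k+1$ indices in all.

The product of an entry of $\mathbf Y$ with an entry of another block of $\Psi(\mathbf Y)$ is a 2-minor. Hence $\mathcal Z$ satisfies, in each group, the linear conditions given by the last four blocks. Since $\sigma$ and $\tau$ generate the symmetric group, $\mathcal Z$ is symmetric within each group.

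The 2-minors of $\mathbf Y$ show that $\mathcal Z$ is also invariant under the exchange $\pi$ of the row indices of any two groups. Take the transposition of a row index and a column index within one of these groups. Its conjugate by $\pi$ is a transposition of indices from the two different groups. It follows that $\mathcal Z$ is symmetric in all $k+1$ indices.

Consequently $\mathcal Z$ is annihilated by $\mathbf H$ in every index, and it vanishes whenever two indices conflict. It is thus a linear functional on $\mathcal A_{k+1}$, and Lemma 4.1 applies. ■

### 4.2 Completion to a basis of rank-1 matrices

The space $\mathcal V$ contains a hidden rank-1 matrix, but it is not spanned by rank-1 matrices. Adjoining known rank-1 slices is a familiar step in hardness proofs [11, 20]. Here it must be done without creating further solutions in degree $L+1$, and with only a constant-factor increase in size. We use one fixed finite configuration.

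**Lemma 4.3.** *For every sufficiently large $p=2^j$, the group $\Gamma=\mathbb Z_2^j$ contains disjoint sets $\Gamma_1,\Gamma_2$ and seven further elements $\gamma_1,\dots,\gamma_7$ with the following property. Whenever $g_1,\dots,g_4$ are nonzero and $g_1+g_2=g_3+g_4$, there are $\alpha,\alpha'\in\Gamma_1$ and $\beta,\beta'\in\Gamma_2$ such that*
$$\alpha+\beta=g_1,\qquad\alpha'+\beta'=g_2,\qquad\alpha+\beta'=g_3,\qquad\alpha'+\beta=g_4.$$
*In particular, $\Gamma_1+\Gamma_2=\Gamma\setminus\{0\}$.*

**Proof of Lemma 4.3.** Place each element independently in $\Gamma_1$, in $\Gamma_2$, or in neither, with equal probabilities. For any $\alpha$, the equations are solved by $\beta=\alpha+g_1$, $\beta'=\alpha+g_3$ and $\alpha'=\alpha+g_2+g_3$. The sets $\{\alpha,\alpha'\}$ and $\{\beta,\beta'\}$ are disjoint because the $g_i$ are nonzero. They are thus correctly placed with probability at least $3^{-4}$.

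The four elements lie in one coset of a subgroup of order at most 8, and different cosets give independent trials. The property therefore fails with probability at most $p^3(80/81)^{p/8}$. This tends to zero, as does the probability that fewer than seven elements remain outside $\Gamma_1\cup\Gamma_2$. ■

We fix such a configuration, so that $p$ is an absolute constant. Its $p$ characters $\chi:\Gamma\to\{\pm1\}$ satisfy $\sum_\chi\chi(g)\chi(g')=p\,\delta_{gg'}$. Let $\boldsymbol\chi_1$ and $\boldsymbol\chi_2$ be the vectors of values of $\chi$ on $\Gamma_1$ and $\Gamma_2$.

For $v=(i,j)\in[m]^2$, let $\mathbf E_v$ be the corresponding matrix unit. The five blocks of $\Psi(\mathbf E_v)$ need at most $1,2,2,1,1$ outer products, respectively. Hence
$$\Psi(\mathbf E_v)=\sum_{l=1}^7\mathbf a_{vl}\mathbf b_{vl}^T,$$
with vectors, possibly zero, whose entries are in $\{0,\pm1\}$. Define $\mathbf u_v=\mathbf e_i\otimes(1,j)^T$ and $\mathbf u'_v=\mathbf e_j\otimes(1,i)^T$ in $\mathbb Z^{2m}$. For each $v\ne(1,1)$ and each $\chi$, put
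$$\mathbf Z_{v\chi}=\begin{pmatrix}\sum_l\chi(\gamma_l)\mathbf a_{vl}\\ \mathbf u_v\otimes\boldsymbol\chi_1\end{pmatrix}\begin{pmatrix}\sum_l\chi(\gamma_l)\mathbf b_{vl}\\ \mathbf u'_v\otimes\boldsymbol\chi_2\end{pmatrix}^{T},\qquad\text{and let}\quad \mathbf Z_0=p\begin{pmatrix}\Psi(\mathbf E_{(1,1)})&\mathbf 0\\\mathbf 0&\mathbf 0\end{pmatrix}.$$
The number of these matrices is
$$R=p(m^2-1)+1,$$
and each has at most $2pm$ rows and columns.

Orthogonality of the characters gives $\sum_\chi\mathbf Z_{v\chi}=p\operatorname{blockdiag}(\Psi(\mathbf E_v),\mathbf 0)$. Therefore
$$\mathbf Z_*\stackrel{def}{=}\mathbf Z_0+\sum_{v\ne(1,1)}\sum_\chi y^*_v\,\mathbf Z_{v\chi}=p\operatorname{blockdiag}(\Psi(\mathbf Y^*),\mathbf 0) \tag{6}$$
has rank 1.

**Lemma 4.4.** *The matrices $\mathbf Z_0$ and $\mathbf Z_{v\chi}$ are linearly independent, and their span $\mathcal W$ satisfies $h(\mathcal W,L+1)\le R$.*

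**Proof of Lemma 4.4.** Write $\mathbf Z=\xi_0\mathbf Z_0+\sum\xi_{v\chi}\mathbf Z_{v\chi}$, and denote its four blocks by $\mathbf Z^{11},\mathbf Z^{12},\mathbf Z^{21},\mathbf Z^{22}$. Make the invertible change of variables
$$y_{(1,1)}=p\,\xi_0,\qquad y_v=\sum_\chi\xi_{v\chi},\qquad w_{v,g}=\sum_\chi\chi(g)\,\xi_{v\chi}\quad(g\ne0).$$
The blocks $\mathbf Z^{12}$, $\mathbf Z^{21}$ and $\mathbf Z^{22}$ involve only the variables $w$. So does $\mathbf Z^{11}-\Psi(\mathbf Y)$, where $\mathbf Y=(y_v)$. Moreover,
$$\mathbf Z^{22}=\sum_{v\ne(1,1)}(\mathbf u_v\mathbf u_v'^T)\otimes\mathbf W_v,\qquad \mathbf W_v=(w_{v,\alpha+\beta})_{\alpha\in\Gamma_1,\,\beta\in\Gamma_2}.$$

*(i) Extraction of two blocks.* Let $v=(i,j)$ and $v'=(i',j')$ be distinct. The vectors $\mathbf u$ indexed by the grid $\{i,i'\}\times\{j,j'\}$ are linearly independent. Hence there is a two-row matrix $\mathbf P$ that sends $\mathbf u_v,\mathbf u_{v'}$ to $\mathbf e_1,\mathbf e_2$, annihilates the other vectors $\mathbf u$ of the grid, and annihilates $\mathbf e_{i''}\otimes\mathbb C^2$ for $i''\notin\{i,i'\}$. Choose $\mathbf P'$ in the same way for the vectors $\mathbf u'$, with the roles of the two indices exchanged.

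Every term indexed outside the grid is annihilated by $\mathbf P$ or by $\mathbf P'$. Thus
$$(\mathbf P\otimes\mathbf I)\,\mathbf Z^{22}\,(\mathbf P'\otimes\mathbf I)^T=\operatorname{blockdiag}(\mathbf W_v,\mathbf W_{v'}). \tag{7}$$
In particular, the entries of $\mathbf Z^{22}$ span all the variables $w$. So $\mathbf Z=\mathbf 0$ forces first $w=0$ and then $\mathbf Y=\mathbf 0$. This proves linear independence.

*(ii) Forms in the variables $w$.* We now compute modulo the ideal of 2-minors of $\mathbf Z$. By the Cauchy–Binet formula, it contains the 2-minors of (7). With Lemma 4.3, this gives
$$w_{v,g}\,w_{v',g'}\equiv0\quad(v\ne v'),\qquad w_{v,g_1}w_{v,g_2}\equiv w_{v,g_3}w_{v,g_4}\quad(g_1+g_2=g_3+g_4).$$
Only monomials with a single index $v$ survive. For each $v$, those of degree 2 span a space of dimension at most $p$.

This dimension does not increase with the degree. To see this, fix $g_0\ne0$ and take three factors of a monomial, with indices $g_1,g_2,g_3$. The three pairwise sums add up to zero, so they cannot all equal $g_0$. If, say, $g_1+g_2\ne g_0$, we can replace $w_{v,g_1}w_{v,g_2}$ by $w_{v,g_0}w_{v,g_0+g_1+g_2}$. Every monomial of degree at least 3 is thus congruent to a multiple of $w_{v,g_0}$.

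Hence the forms of degree $L+1$ in $w$ span a space of dimension at most $p(m^2-1)=R-1$.

*(iii) Mixed monomials.* The product of an entry of $\mathbf Z^{11}$ and an entry of $\mathbf Z^{22}$ is congruent to the product of an entry of $\mathbf Z^{12}$ and an entry of $\mathbf Z^{21}$. So every product $y_vw_{v',g}$ is congruent to a form in $w$ alone. By repetition, the same holds for every monomial containing a variable $w$.

Finally, setting $w=0$ leaves the 2-minors of $\Psi(\mathbf Y)$. Therefore $h(\mathcal W,L+1)\le(R-1)+h(\mathcal V,L+1)\le R$, by Lemma 4.2. ■

### 4.3 Derivation of the bound

Products of 2-minors with monomials underlie the higher-order PARAFAC algorithms of [7]. We pass from these products to rank-$L$ detection by repeating each matrix $L$ times along the diagonal.

**Theorem 4.5.** *There is an absolute constant $c$ with the following property. Fix $L\ge2$ and $\varepsilon>0$. Consider the admissible $I\times I\times R$ tensors such that*

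- *$I\le cL\sqrt R$, and the entries are integers of absolute value at most $R$;*
- *the $L$ nonzero singular values of each $\mathbf X_r$ are equal;*
- *the entries of $\mathbf C$ lie in $\{0,\pm1\}$.*

*Under Hypothesis 2.3, no algorithm decomposes these tensors in time $O(R^{L+1-\varepsilon})$.*

**Proof of Theorem 4.5.** We may assume $\varepsilon<1$. Choose an even $q\ge2/\varepsilon$ and define $k$ by (3). Given the selection problem of Lemma 3.2, let $\mathcal T$ have the frontal slices $\mathbf I_L\otimes\mathbf Z_0$ and $\mathbf I_L\otimes\mathbf Z_{v\chi}$. Pad them with zeros to order $I=2pLm\le2pL\sqrt R$. The construction does not use $\iota^*$. The entries are bounded by $\max(p,49,m^2)\le R$.

Index the third mode by $0$ and the pairs $v\chi$. By (6),
$$\mathcal T=(\mathbf I_L\otimes\mathbf Z_*)\circ\mathbf e_0+\sum_{v,\chi}(\mathbf I_L\otimes\mathbf Z_{v\chi})\circ(\mathbf e_{v\chi}-y_v^*\mathbf e_0). \tag{8}$$
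Each matrix in (8) has rank $L$ and equal nonzero singular values. The third factor matrix is triangular with unit diagonal.

The matrices $\mathbf Z_*$ and $\mathbf Z_{v\chi}$ form a basis of $\mathcal W$. For $\mathbf Z\in\mathcal W$, select a $2\times2$ submatrix in the first diagonal block of $\mathbf I_L\otimes\mathbf Z$ and one entry in each other block. The resulting $(L+1)$-minor is the product of an arbitrary 2-minor of $\mathbf Z$ with $L-1$ arbitrary entries of $\mathbf Z$. Since the entries span all linear forms on $\mathcal W$, these products span the part of degree $L+1$ of the ideal of 2-minors. By Lemma 4.4, that part has codimension at most $R$. Lemma 2.2 shows that $\mathcal T$ is admissible.

The zero pattern of $\mathbf C$ in (8) determines $\mathbf Y^*$, whatever the order and scaling of the columns. The entries of $\mathbf Y^*$ with indices $(j,1,\dots,1)$ give $\mathbf x^*$, and hence $\iota^*$.

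Writing down $\mathcal T$ takes time $R^{2}(\log R)^{O(1)}$, which is $O(R^{L+1-\varepsilon})$ because $L\ge2$. Since $R\le pD^q=n^qs^{O(1)}$, we have
$$R^{L+1-\varepsilon}\le n^{k+1-q\varepsilon}s^{O(1)}\le n^{k-1}s^{O(1)}=2^{(1-1/k)\nu}s^{O(1)}.$$
An algorithm with this running time would contradict Hypothesis 2.3, with $\delta=1/k$. ■

The possible columns of $\mathbf C$ in (8) make angles of at least $\pi/4$ with each other. The theorem therefore also covers numerical algorithms that only estimate each column to within an angle of $\pi/10$.

**Corollary 4.6.** *If $L$ is part of the input, no algorithm decomposes all admissible integer tensors with rational $\mathbf C$ in polynomial time, unless NP = RP.*

**Proof of Corollary 4.6.** Add unused variables so that $\nu\ge5$ is odd. Take $q=2$ and $L=(\nu-1)/2$, so that $k=\nu$ and $n=2$. The tensor (8) is then built in polynomial time. ■

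## 5 Lower bound for a fixed number of terms

### 5.1 Preliminary lemmas

Let $\mathbf M(\mathbf x)$ be a matrix with $L+1$ rows whose entries are linear forms in $\mathbf x\in\mathbb C^R$. A solution of
$$\mathbf y^T\mathbf M(\mathbf x)=\mathbf 0,\qquad(\mathbf y,\mathbf x)\in\mathbb P^L\times\mathbb P^{R-1}, \tag{9}$$
is *simple* if $\dot{\mathbf y}^T\mathbf M(\mathbf x)+\mathbf y^T\mathbf M(\dot{\mathbf x})=\mathbf 0$ forces $\dot{\mathbf x}\in\mathbb C\mathbf x$ and $\dot{\mathbf y}\in\mathbb C\mathbf y$.

We use the Eagon–Northcott complex in the following form [16, Appendix B.2]. Let $\Sigma\subset\mathbb P^{R-1}$ be the scheme defined by the $(L+1)$-minors of $\mathbf M$. There is a finite complex of sheaves
$$\cdots\to\mathcal E_1\to\mathcal E_0\to\mathcal I_\Sigma(L+1)\to0$$
in which $\mathcal E_j$ is a direct sum of copies of $\mathcal O(-j)$. The map from $\mathcal E_0$ is the surjection given by the minors, and the complex is exact outside $\Sigma$. The cohomological argument below goes back to [10].

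**Lemma 5.1.** *Suppose that (9) has exactly $R$ solutions, that they are simple, and that their components $\mathbf x^{(1)},\dots,\mathbf x^{(R)}$ are linearly independent. Then the matrices $\mathbf X_r=\mathbf M(\mathbf x^{(r)})$ satisfy the conditions of Lemma 2.2.*

**Proof of Lemma 5.1.** Finiteness of the solution set implies that each $\mathbf X_r$ has rank exactly $L$. Let $\dot{\mathbf x}$ be tangent to $\Sigma$ at $\mathbf x^{(r)}$. Over $\mathbb C[\epsilon]/(\epsilon^2)$, the matrix $\mathbf M(\mathbf x^{(r)}+\epsilon\dot{\mathbf x})$ has vanishing $(L+1)$-minors and an invertible $L\times L$ submatrix. It therefore has a left null vector $\mathbf y+\epsilon\dot{\mathbf y}$ with $\mathbf y\ne\mathbf 0$. Simplicity gives $\dot{\mathbf x}\in\mathbb C\mathbf x^{(r)}$. Thus $\Sigma$ consists of $R$ reduced points.

Let $\mathcal K_j\subset\mathcal E_j$ be the kernel of the outgoing map, and $\mathcal B_j\subset\mathcal K_j$ the image of the incoming map. The quotient $\mathcal K_j/\mathcal B_j$ has finite support, so $H^{j+1}(\mathcal B_j)$ surjects onto $H^{j+1}(\mathcal K_j)$. Since $H^{j+1}(\mathcal O(-j-1))=0$, the exact sequence
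$$0\to\mathcal K_{j+1}\to\mathcal E_{j+1}\to\mathcal B_j\to0$$
embeds $H^{j+1}(\mathcal B_j)$ in $H^{j+2}(\mathcal K_{j+1})$. Descending induction on $j$ gives $H^1(\mathcal K_0)=0$.

Hence the minors span all forms of degree $L+1$ that vanish at the $R$ points. This space has codimension at most $R$. ■

**Lemma 5.2.** *Let $k\ge3$, $R=k+1$ and $L=2^kknd+k-1$. From an isolated selection problem one can build, without knowing $\iota^*$, a matrix $\mathbf M(\mathbf x)$ in $\mathbf x=(x_0,\dots,x_k)$ that satisfies the hypotheses of Lemma 5.1. Its $R$ points are $\mathbf e_0,\dots,\mathbf e_{k-1}$ and an integer vector $\mathbf x^*$ with $x^*_k=1$ that determines $\iota^*$. For fixed $k$, the matrix has $n\,d^{O(1)}$ nonzero coefficients. These coefficients and the entries of $\mathbf x^*$ are integers bounded by a fixed power of $L$.*

**Proof of Lemma 5.2.** Number the pairs $(t,i)$ by $w\in[kn]$. Put
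$$F'_w=F_{t,i}\otimes\mathbb C^2\otimes\dots\otimes\operatorname{span}\{(1,i)^T\}\otimes\dots\otimes\mathbb C^2\subset\mathbb C^{2^kd},$$
where the line occupies the $t$th of the $k$ factors $\mathbb C^2$. Two spaces from the same list now meet in zero. A choice $\iota$ of one space from each list has intersection $F(\iota)$ tensored with a line. So exactly one $k$-element set $S^*\subset[kn]$ has $\bigcap_{w\in S^*}F'_w\ne0$, and this intersection is a line.

View $\mathbf x$ as the polynomial $x(z)=\sum_jx_jz^j$. Let $\mathbf y\in\mathbb C^{L+1}$ consist of blocks $\mathbf y_w\in\mathbb C^{2^kd}$ and scalars $\eta_0,\dots,\eta_{k-1}$. Let $\lambda$ range over the linear equations
$$\mathbf y_w\in F'_w\quad(w\in[kn]),\qquad\sum_ww^e\,\mathbf y_w=\mathbf 0\quad(0\le e\le k-2). \tag{10}$$
Membership in $F'_w$ is expressed by applying $\mathbf G_{t,i}$ and $(i,-1)$ to the appropriate factors. The columns of $\mathbf M$ are given by the bilinear equations
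$$x(w)\,\mathbf y_w=\mathbf 0,\qquad x_j\,\lambda(\mathbf y)=0,\qquad \eta_j\,x_{j'}=0\quad(j'\ne j), \tag{11}$$
for all values of the indices. Since $\mathbf x\ne\mathbf 0$, the middle equations are equivalent to (10).

Suppose first that some block $\mathbf y_w$ is nonzero. The polynomial $x(z)$ has at most $k$ roots, so at most $k$ blocks are nonzero. The Vandermonde equations in (10) force exactly $k$ nonzero blocks, all proportional to one vector. Their index set must be $S^*$. Hence $x(z)$ is proportional to
$$x^*(z)=\prod_{w\in S^*}(z-w),$$
and the blocks are determined up to a common scalar. All coefficients of $x^*$ are nonzero, so every $\eta_j$ vanishes. Conversely, these choices solve (11).

Suppose next that all blocks vanish. Then some $\eta_j$ is nonzero, so $\mathbf x\in\mathbb C\mathbf e_j$ and the other scalars $\eta$ vanish. This gives $k$ further solutions. The $R$ points are linearly independent because $x_k^*=1$.

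It remains to check simplicity. At $\mathbf x^*$, linearizing the first equations in (11) gives $\dot x(w)=0$ for $w\in S^*$. At $\mathbf e_j$, linearizing the last equations gives $\dot x_{j'}=0$ for $j'\ne j$. In both cases $\dot{\mathbf x}\in\mathbb C\mathbf x$. Then $\dot{\mathbf y}$ lies in the left kernel of $\mathbf M(\mathbf x)$, which is $\mathbb C\mathbf y$. The size bounds follow directly from (10), (11) and the formula for $x^*$. ■

### 5.2 Derivation of the bound

Let $\mathcal S(R,c)$ be the class of admissible $(L+1)\times(L+R)\times R$ tensors, with $L$ arbitrary, such that the entries of the tensor and of a suitably scaled $\mathbf C$ are integers of absolute value at most $L^c$. In this format the matrix $\tilde{\mathbf P}$ of [17] is square, of order $N=\Theta(L^{R-1})$.

**Theorem 5.3.** *Fix $R\ge4$.*

*(i) There is a constant $c$ such that, under Hypothesis 2.3, no algorithm decomposes $\mathcal S(R,c)$ in time $O(L^{R-1-\varepsilon})$ for any $\varepsilon>0$.*

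*(ii) For every constant $c$, the class $\mathcal S(R,c)$ can be decomposed in randomized time $L^{R+2}(\log L)^{O(1)}$.*

**Proof of Theorem 5.3.** (i) Take $k=R-1$ in Lemmas 3.2 and 5.2. We replace $\mathbf M(\mathbf x)$ by $\mathbf M(\mathbf x)\mathbf Q$, where $\mathbf Q$ has $L+R$ columns.

A point that does not solve (9) becomes a solution only if $\mathbf Q$ satisfies $L+R$ independent linear conditions. Since $\mathbb P^L\times\mathbb P^{R-1}$ has dimension $L+R-1$, a generic $\mathbf Q$ creates no new solution. At each old solution, the differentials of the equations span a space of dimension $L+R-1$, and so do $L+R$ generic combinations of them. By Lemma 5.1, the family $\Omega_L$ of the matrices $\mathbf X_r\mathbf Q$ is linearly independent for generic $\mathbf Q$.

This independence is witnessed by a determinant of order $N-R$, which is a nonzero polynomial in $\mathbf Q$ of degree at most $(L+1)N$. Choose the entries of $\mathbf Q$ independently and uniformly from $[10(L+1)N]$. By the Schwartz–Zippel lemma [19], the determinant is nonzero with probability at least $9/10$.

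In that event, the tensor with frontal slices $\mathbf M(\mathbf e_0)\mathbf Q,\dots,\mathbf M(\mathbf e_k)\mathbf Q$ is admissible by Lemma 2.2. Its decomposition is
$$\mathcal T=\mathbf M(\mathbf x^*)\mathbf Q\circ\mathbf e_k+\sum_{j<k}\mathbf M(\mathbf e_j)\mathbf Q\circ(\mathbf e_j-x_j^*\mathbf e_k).$$
It belongs to $\mathcal S(R,c)$ for some $c$ depending only on $R$. The matrix $\mathbf C$ determines $\mathbf x^*$, and testing which $w\in[kn]$ are roots gives $\iota^*$.

Since $\mathbf M$ is sparse, $\mathcal T$ is built in time $n^2s^{O(1)}$. We may assume $\varepsilon<1$, and $k\ge3$. A decomposition in time $O(L^{k-\varepsilon})$ would give a total time of $n^{k-\varepsilon}s^{O(1)}=2^{(1-\varepsilon/k)\nu}s^{O(1)}$. This contradicts Hypothesis 2.3.

(ii) We combine a search modulo a prime with Hensel lifting and rational reconstruction [9]. Let $\mathbf M(\mathbf x)$ now denote the combination of the frontal slices with coefficients $\mathbf x$. It has rank at most $L$ precisely when $\mathbf x$ is proportional to a column of $\mathbf C^{-T}$. Scale these columns to primitive integer vectors $\mathbf x^{(r)}$, whose entries have $O(\log L)$ bits.

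At $\mathbf x^{(r)}$, some $L$-minor of $\mathbf M$ is nonzero. By Lemma 2.2(c), so is some $(R-1)$-minor of the Jacobian matrix of the $(L+1)$-minors. These $2R$ integers have $O(L\log L)$ bits, so only $O(L)$ primes larger than $L$ divide any of them. A random prime $\ell$ between $L\log^2L$ and $2L\log^2L$ divides none of them with probability $1-o(1)$.

Enumerate the $O(\ell^{R-1})$ points of $\mathbb P^{R-1}(\mathbb F_\ell)$, with one coordinate normalized to 1. At each point where $\mathbf M$ has rank $L$, choose an invertible $L\times L$ submatrix. The entries of its Schur complement locally generate the same ideal as the $(L+1)$-minors. If $R-1$ of these entries have an invertible Jacobian matrix, lift the point by Newton's method and apply rational reconstruction.

By the choice of $\ell$, this happens at the reduction of every $\mathbf x^{(r)}$, and uniqueness of the Hensel lift returns that point. Because $\ell\ge L$, a bounded number of $\ell$-adic digits suffices. Each point costs $O(L^3)$ operations on integers with $O(\log L)$ bits.

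A false candidate has a nonzero $(L+1)$-minor with $O(L\log L)$ bits, and there are polynomially many candidates. With probability $1-o(1)$, all false candidates are removed by computing ranks modulo a second random prime with $c'\log L$ bits, for a sufficiently large constant $c'$. The surviving points give $\mathbf C^{-T}$, and hence $\mathbf C$. ■

## 6 Conclusion

The SD technique of [17] computes a BCD-(L,L,1) by linear algebra in $N=C_{R+L}^{L+1}$ unknowns. We have shown that, under randomized SETH, no algorithm valid under the same assumptions runs in time $O(N^{1-\varepsilon})$ in the worst case. This holds for every fixed $L\ge2$ and for every fixed $R\ge4$.

In the formats considered here, $\tilde{\mathbf P}$ has $O(N)$ rows, and its kernel can be found with $O(N^3)$ arithmetic operations. What remains to be gained is therefore the power of $N$, which cannot drop below 1. For fixed $R$ and polynomially bounded integer data in the format of Theorem 5.3, the optimal exponent of $L$ lies between $R-1$ and $R+2$. For fixed $L$, we do not know whether time $N^{1+o(1)}$ can be reached. Our results also leave open the cost of algorithms that need only succeed on generic tensors.
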